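# A Primal-Dual Interior Point Algorithm with Optimal Short-Step Complexity for Non-Convex Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse a primal-dual interior point algorithm for non-convex problems with non-linear equality constraints and $n$ non-negative variables. It uses first derivatives only and may start from an infeasible point. Suppose that these derivatives are Lipschitz continuous, the objective is bounded below, and the constraints are uniformly regular along the iterates. Then $O(\epsilon^{-2}+\sqrt n\,\epsilon^{-3/2})$ Newton steps reduce the primal residual, the dual residual and the total complementarity gap to $O(\epsilon)$. If a Polyak-Łojasiewicz inequality with constant $\kappa$ also holds, a second parameter setting needs $O(\kappa\sqrt n\log(1/\epsilon))$ steps. Among deterministic short-step methods, and in sufficiently large dimension, the first bound is optimal and the second is optimal up to the logarithm. Strict complementarity, second order sufficiency and linear independence of the constraints are not assumed.

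**Key Words:** Non-linear programming, primal-dual interior point methods, merit functions, global convergence, iteration complexity, lower bounds.

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{subject to}\quad g(x)=0,\quad x\ge 0, \tag{1}$$

where $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^q$ need not be convex. Akrotirianakis and Rustem [1] solve (1) by a primal-dual algorithm that switches between two merit functions: a penalty-barrier function and the squared residual of the perturbed KKT conditions. Their main result, Theorem 3 of [1], states that the approximate central points are bounded and accumulate at a KKT point. It assumes second derivatives, bounded iterates, linear independence, strict complementarity and second order sufficiency, and it gives no rate.

We weaken these assumptions and determine how many Newton steps are needed, as a function of both the accuracy and the dimension. Call $(x,y,z)$, with $x,z\ge0$, an *$(\epsilon,\nu)$-KKT point* if

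$$\|\nabla f(x)-\nabla g(x)^Ty-z\|\le2\epsilon,\qquad x^Tz\le2\nu,\qquad \|g(x)\|\le(1+\|y\|)\nu .$$

Here $\nabla g$ is the Jacobian and all norms are Euclidean or spectral. For a short-step modification of the algorithm of [1] we prove the following.

- Under Assumptions A1 and A2 of section 4 (Lipschitz derivatives, a lower bound on $f$, and regular constraints), such a point, with bounded $y$, is reached in
$$O\Big(\frac1{\epsilon^2}+\frac{\sqrt n}{\epsilon\sqrt\nu}\Big) \tag{2}$$
Newton steps, for $\epsilon^2\le\nu\le\epsilon$ (Theorem 1).
- With a Polyak-Łojasiewicz inequality in addition, and $\nu=\epsilon^2$, the count is $O(\kappa\sqrt n\log(1/\epsilon))$ (Theorem 2).
- For bounded iterates, the conclusion of [1] holds whenever the limit points are feasible and satisfy a local error bound. Under the assumptions of [1], and with the setting of Theorem 2, the entire primal sequence converges R-linearly (Theorem 3).
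- If $n$ is at least a constant multiple of $1/(\epsilon^2\nu)$, no deterministic short-step method improves (2) by more than a constant factor (Theorem 4).

The analysis rests on adding the two merit functions instead of switching between them. A Newton step may remove dual infeasibility by moving $x$, which lowers the penalty-barrier function. It may also do so by moving the multipliers, which lowers the residual. A weighted sum records progress in both cases. With barrier parameter $\mu=\nu/n$, the decrease per step is of order $\min\{\epsilon^2,\epsilon\sqrt\mu\}$, whereas the usual argument for a damped Newton step gives $\min\{\epsilon^2,\mu\}$.

The factor $\sqrt n$ is classical in linear and convex quadratic programming [16], [20]. The non-convex interior point bounds known to us are weaker in $n$, or do not track it. Haeser, Liu and Ye [11] treat linear constraints, with $O(\epsilon^{-2})$ first order or $O(\epsilon^{-3/2})$ second order iterations for a componentwise complementarity test. Applied with tolerance $\epsilon/n$, so as to control $x^Tz$, these become $n^2\epsilon^{-2}$ and $n^{3/2}\epsilon^{-3/2}$. Dvurechensky and Staudigl [6] obtain the latter orders for conic constraints. Both papers measure smoothness in a scaled norm, so their constants differ from ours. O'Neill and Wright [18] treat bound constraints with a componentwise test.

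For non-linear constraints, Hinder and Ye [13] reach a Fritz John point with complementarity products of order $\mu$ in $O(\mu^{-7/4})$ trust-region steps. He, Huang and Lu [12] obtain $\tilde O(\epsilon^{-7/2})$ under a constraint qualification. Pei *et al.* [19] report $O(\epsilon^{-3/2})$ under a full rank assumption, again with a componentwise test. Exponents below 2 rely on Lipschitz second derivatives, and for fixed $n$ such bounds are better than (2). With Lipschitz first derivatives alone, the exponent 2 cannot be lowered [4].

One can also solve $O(\epsilon^{-2})$ convex subproblems, as in [5], each by a path-following method. This costs $\sqrt n\,\epsilon^{-2}$ Newton steps, up to logarithms. For $\nu=\epsilon$ and $n=\epsilon^{-2}$, that approach and the damped Newton argument both give $\epsilon^{-3}$, while (2) gives $\epsilon^{-5/2}$. Projection-based methods such as [14] have bounds with no explicit $n$, and our lower bound does not apply to them.

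Several ingredients are borrowed. The regularized Newton system, and the addition of proximity terms to a penalty-barrier function, follow Forsgren and Gill [9]. The residual merit function is that of El-Bakry *et al.* [7]. Full Newton steps that remove only a fraction of the infeasibility were used by Roos [23], and a linear damping term appears in [24]. Bounded multipliers were obtained in [10] by tying infeasibility to complementarity, and in [2] from an error bound. The lower bound combines the chain functions and resisting oracle of [4], cut-offs like those of [3], and the distance argument of Nesterov and Todd [17].

Sections 2 and 3 introduce the penalty-barrier function and the basic iteration. Section 4 states the algorithm and section 5 proves its convergence. Section 6 contains the lower bound, and section 7 concludes.

## 2 The Penalty-Barrier Function

Superscripts denote components, $e$ is the vector of ones, $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $J=\nabla g(x)$. Fix a starting point $x_0\ge e/\sqrt n$. Every non-negative vector is within distance 1 of such a point. For $\mu>0$ put $\nu=n\mu$, and suppose that $\nu\le1$. We use the following form of the function of Fiacco and McCormick [8]:

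$$\Phi(x;\mu)=f(x)+\frac{\|g(x)\|^2}{2\nu}+\mu B(x),\qquad B(x)=\sum_{i=1}^n\Big(\frac{x^i}{x_0^i}-1-\log\frac{x^i}{x_0^i}\Big)\ge0 .$$

The residuals of the perturbed KKT conditions are

$$r=\nabla f(x)+\mu X_0^{-1}e-J^Ty-z,\qquad s=g(x)+\nu y,\qquad t=Xz-\mu e .$$

Note that $\|\mu X_0^{-1}e\|\le\nu$, and that

$$\nabla\Phi=r+b,\qquad b=J^Ts/\nu+X^{-1}t .$$

Given a scaling parameter $\tau\ge1$, set

$$\rho=\|r\|/\sqrt\tau,\qquad \eta^2=\|s\|^2/\nu+\|t\|^2/\mu .$$

Fix $M\ge1$, and let $K=1+\sqrt M$ and $\delta=1/(200K)$. The merit function is

$$V=\Phi(x;\mu)+\frac{\rho^2}{4K^2}+\frac{2\eta^2}{\delta}. \tag{3}$$

If $\eta\le2\delta\sqrt\mu$, then $\|t\|\le2\delta\mu$ and $\|s\|\le2\delta\sqrt{\mu\nu}$. Consequently

$$x^iz^i\ge\mu/2,\qquad x^Tz\le2\nu,\qquad\|s\|\le\nu,\qquad\|g(x)\|\le(1+\|y\|)\nu. \tag{4}$$

## 3 Basic Iteration

Let $H$ be any symmetric matrix with $\tau I\preceq H\preceq M\tau I$, for example a safeguarded quasi-Newton matrix. For $\alpha\in[0,\delta]$ we solve

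$$\begin{pmatrix}H&-J^T&-I\\ J&\nu I&0\\ Z&0&X\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta y\\ \Delta z\end{pmatrix}=-\begin{pmatrix}\alpha r\\ s\\ t\end{pmatrix} \tag{5}$$

and take the full step. Only the dual residual is damped. A plus sign marks quantities at the new point. Eliminating $\Delta y$ and $\Delta z$ gives

$$N\Delta x=-\alpha r-b,\qquad N=H+J^TJ/\nu+X^{-1}Z. \tag{6}$$

Hence (5) is uniquely solvable when $x,z>0$, whatever the rank of $J$. Write $\lambda^2=\Delta x^TN\Delta x$.

An estimate $L\ge1$ of the Lipschitz constant is checked by the inequalities

$$\begin{aligned}|f^+-f-\nabla f^T\Delta x|&\le\tfrac L2\|\Delta x\|^2,&\qquad\|\nabla f^+-\nabla f\|&\le L\|\Delta x\|,\\ \|g^+-g-J\Delta x\|&\le\tfrac L2\|\Delta x\|^2,&\|J^+-J\|&\le L\|\Delta x\|.\end{aligned} \tag{7}$$

**Lemma 1** *Let $x,z>0$, $\tau\ge L(2+\|y\|)$, $\alpha\rho\le\delta\sqrt\mu$ and $\eta\le2\delta\sqrt\mu$. Put $\omega=\alpha\rho+\sqrt2\eta$. Then*

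$$\|\Delta x\|\le\lambda\le\omega\le4\delta\sqrt\mu,\qquad\|X^{-1}\Delta x\|\le6\delta. \tag{8}$$

*If (7) holds, then $x^+,z^+>0$ and*

$$\eta^+\le12\delta\omega\le50\delta^2\sqrt\mu, \tag{9}$$

$$\rho^+\le(1-\alpha)\rho+K\lambda, \tag{10}$$

$$\Phi(x^+;\mu)-\Phi(x;\mu)\le(r+b)^T\Delta x+4\lambda^2. \tag{11}$$

**Proof** By (4) and the Cauchy-Schwarz inequality,

$$|r^T\Delta x|\le\rho\lambda,\qquad|b^T\Delta x|\le\sqrt2\eta\lambda,\qquad\mu\|X^{-1}\Delta x\|^2\le2\lambda^2. \tag{12}$$

Multiplying (6) by $\Delta x^T$ gives $\lambda\le\omega$. This proves (8), and in particular $x^+>0$. The second row of (5) gives $\|\Delta y\|\le(\eta+\lambda)/\sqrt\nu\le1$.

From the last two rows of (5),

$$s^+=g^+-g-J\Delta x,\qquad (t^+)^i=\Delta x^i\Delta z^i=-\frac{t^i\Delta x^i}{x^i}-\frac{z^i}{x^i}(\Delta x^i)^2 .$$

Thus $\|s^+\|\le\lambda^2/2$ and $\|t^+\|\le\sqrt2\eta\lambda+\lambda^2$. It follows that $\eta^+\le3\omega^2/\sqrt\mu$, which gives (9). The new complementarity products are positive, so $z^+>0$.

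From the first row of (5),

$$r^+=(1-\alpha)r-H\Delta x+\big[\nabla f^+-\nabla f-(J^+-J)^Ty^+\big].$$

We have $\|H\Delta x\|\le\sqrt{M\tau}\,\lambda$. The bracket has norm at most $L(2+\|y\|)\|\Delta x\|\le\sqrt\tau\lambda$. This proves (10).

Finally, $a-\log(1+a)\le a^2$ for $|a|\le1/2$. The first order Taylor remainder of $\Phi$ is therefore at most

$$\Big(\frac L2\|\Delta x\|^2+\frac{\|g\|\|s^+\|}{\nu}\Big)+\frac{\|J\Delta x\|^2+\|s^+\|^2}{\nu}+\mu\|X^{-1}\Delta x\|^2 .$$

By (4), (7) and (12), the three terms are at most $\lambda^2/2$, $3\lambda^2/2$ and $2\lambda^2$. •

## 4 Description of the Algorithm

**Assumptions:**

**A1:** On a convex set containing all iterates and trial points, $f\ge f_{\rm low}$, and $\nabla f$ and $\nabla g$ are Lipschitz continuous with constant $L_*\ge1$.

**A2:** If $q>0$, there are $G,\sigma>0$ such that at every iterate $\|\nabla f\|\le G$ and $\|J\|\le G$, and some $u\ge0$ satisfies

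$$\|u-x\|\le\|g(x)\|,\qquad g(x)^TJ(u-x)\le-\sigma\|g(x)\|^2. \tag{13}$$

Condition (13) says that the linearized infeasibility can be reduced at rate $\sigma$. It holds for every feasible system of linear constraints, by Hoffman's bound. Theorem 3 derives it from local conditions. The algorithm needs none of the constants in A1 and A2.

**Algorithm 1**

STEP 0: Choose $x_0\ge e/\sqrt n$ and $p\in[1/2,1]$. Set $\mu=1/n$, $y_0=-g(x_0)$, $z_0=\mu X_0^{-1}e$, $L=\tau=1$ and $k=0$.

STEP 1: Replace $\tau$ by $\max\{\tau,L(2+\|y_k\|)\}$, and choose $H$.

STEP 2: If $\|r\|>\nu^p$ (*inner iteration*), set $\alpha=\delta\min\{1,\sqrt\mu/\rho\}$.

Otherwise (*outer iteration*), record $(x_k,y_k,z_k)$ as an *approximate central point*. Set $\alpha=0$ and

$$h=\frac{\delta}{\sqrt n\,(1+\|y_k\|)},$$

multiply $\mu$ and $\nu$ by $1-h$, and recompute $r,s,t$.

STEP 3: Solve (5). If (7) fails, undo Step 2, double $L$, and return to Step 1.

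STEP 4: Take the full step, increase $k$ by one, and return to Step 1.

We write $\nu_k$ for the value of $\nu$ at the start of iteration $k$. Under A1 we always have $L\le2L_*$, and Step 3 fails at most $\lceil\log_2L_*\rceil$ times in total.

In this section and in Theorems 1 and 2, $C$ denotes constants that depend only on $M,L_*,G,\sigma$ and on upper bounds for $f(x_0)-f_{\rm low}$, $\|\nabla f(x_0)\|$ and $\|g(x_0)\|$. They have no further dependence on $n$, $q$ or the accuracy.

### 4.1 Step-size rule

Initially $\eta=0$. Lemmas 2 and 3 show by induction that every iterate satisfies $x,z>0$ and

$$\eta\le50\delta^2\sqrt\mu\le\delta\sqrt\mu/8. \tag{14}$$

An increase of $\tau$ in Step 1 does not affect (14) and cannot increase $V$.

**Lemma 2** *An inner iteration preserves (14) and positivity, and*

$$V^+-V\le-\frac{\delta}{8K^2}\min\{\rho^2,\sqrt\mu\,\rho\}. \tag{15}$$

**Proof** Lemma 1 applies and gives the first statement. By (6) and (12),

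$$(r+b)^T\Delta x=-\frac{\lambda^2}\alpha-\Big(\frac1\alpha-1\Big)b^T\Delta x\le-\frac{\lambda^2}{2\alpha}+\frac{\eta^2}\alpha .$$

Since $\alpha\le1/16$, (11) yields $\Phi^+-\Phi\le-\lambda^2/(4\alpha)+\eta^2/\alpha$. By (10) and convexity of the square,

$$(\rho^+)^2\le(1-\alpha)\rho^2+K^2\lambda^2/\alpha .$$

By (9),

$$2(\eta^+)^2/\delta\le576\delta(\alpha^2\rho^2+2\eta^2)\le576\delta^2\alpha\rho^2+\eta^2/\delta .$$

When these three bounds are inserted in (3), the terms in $\lambda^2$ cancel:

$$V^+-V\le-\Big(\frac1{4K^2}-576\delta^2\Big)\alpha\rho^2+\frac{\eta^2}\alpha-\frac{\eta^2}\delta .$$

If $\alpha=\delta$, the last two terms cancel too. Otherwise $\alpha\rho=\delta\sqrt\mu$, and (14) gives $\eta^2/\alpha\le2500\delta^2\alpha\rho^2$. As $3076\delta^2<1/(8K^2)$, both cases give (15). •

### 4.2 Barrier and penalty parameter rule

Let $W=V-\mu B(x)$ denote the merit function without its barrier term.

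**Lemma 3** *An outer iteration preserves (14) and positivity, and*

$$V^+-V\le W^+-W+\mu^+\big(B(x^+)-B(x)\big)\le C(1+\|y\|)^2(\nu-\nu^+). \tag{16}$$

**Proof** Primes denote quantities after the change of $\mu$ and before the Newton step. We have

$$t'=t+h\mu e,\qquad s'=s-h\nu y,\qquad\|r'-r\|\le h\nu\le\delta\sqrt\mu .$$

Hence $\eta'\le(\eta+\delta\sqrt\mu)/\sqrt{1-h}\le2\delta\sqrt{\mu^+}$, and Lemma 1 applies with $\alpha=0$. This gives the first statement. The first inequality in (16) holds because $B\ge0$.

For the second inequality, (4) shows that the change of $\nu$ raises the penalty term by at most $(1+\|y\|)^2h\nu$. In an outer iteration $\rho\le\nu^p\le\sqrt\nu$, so $\rho'\le2\sqrt\nu$. By (8), (11) and (12), the Newton step raises $\Phi(\cdot\,;\mu^+)$ by at most $C\sqrt{\mu\nu}$. By (10), $\rho^+\le\rho+C\sqrt\mu$, so $(\rho^+)^2-\rho^2\le C\sqrt{\mu\nu}$. Also $(\eta^+)^2\le\mu\le\sqrt{\mu\nu}$. It remains to note that $\sqrt{\mu\nu}=(1+\|y\|)h\nu/\delta$ and $h\nu=\nu-\nu^+$. •

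### 4.3 Scaling rule

**Lemma 4** *Under A1 and A2, we have $\tau\le C$ and $\|y_k\|\le C$ throughout. Moreover, $V+C\nu$ is non-increasing, $V\le f_{\rm low}+C$, and the decreases (15) sum to at most $C$.*

**Proof** We first show that at every iterate

$$1+\|y\|\le C(1+\|r\|). \tag{17}$$

This is trivial if $q=0$. Otherwise, multiply the definition of $r$ by $(x-u)^T$, with $u$ from (13). Substituting $y=(s-g)/\nu$ and using $z^Tu\ge0$ and (4), we obtain

$$\sigma\|g\|^2/\nu\le(\|r\|+2G+1)\|g\|+2\nu .$$

Thus $\|g\|/\nu\le(\|r\|+2G+1)/\sigma+\sqrt{2/\sigma}$. Since $\|y\|\le1+\|g\|/\nu$, this proves (17).

At outer iterations $\|r\|\le1$, so $\|y\|\le C$ there. Lemmas 2 and 3 now show that $V+C\nu$ is non-increasing. The initial value of $V$ is at most $f_{\rm low}+C$, and always $V\ge f_{\rm low}+\rho^2/(4K^2)$. This proves the statements about $V$, and shows that $\rho\le C$ throughout.

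By (17), $\|y\|\le C\sqrt\tau$ on entry to Step 1. That step therefore produces a value of at most $\max\{\tau,C_1\sqrt\tau\}$, for a fixed constant $C_1\ge1$. By induction $\tau\le C_1^2$, and the bound on $y$ follows. •

## 5 Global Convergence

We first count the Newton steps in the general non-convex case.

**Theorem 1** *Let A1 and A2 hold, let $0<\epsilon\le1$, and put $\bar\nu=\epsilon^{1/p}$. Algorithm 1 reaches an approximate central point with $\nu\le\bar\nu$ after solving at most*

$$C\Big(\frac1{\epsilon^2}+\frac{\sqrt n}{\epsilon\sqrt{\bar\nu}}\Big)$$

*linear systems. This point is an $(\epsilon,\bar\nu)$-KKT point with $\|y\|\le C$. For $p=1$ the bound is $C(\epsilon^{-2}+\sqrt n\,\epsilon^{-3/2})$.*

**Proof** Before the first outer iteration with $\nu\le\bar\nu$, we have $\nu\ge\bar\nu/2$. Each inner iteration in this period has $\|r\|>\epsilon/2$, and so $\rho\ge\epsilon/C$ by Lemma 4. By Lemma 2 it lowers $V$ by at least

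$$C^{-1}\min\{\epsilon^2,\ \epsilon\sqrt{\bar\nu/n}\}.$$

These decreases sum to at most $C$, which bounds the number of inner iterations.

Each outer iteration has $h\ge1/(C\sqrt n)$. There are thus at most $C\sqrt n\log(2/\bar\nu)\le C\sqrt{n/\bar\nu}$ of them. At the final point

$$\|\nabla f-J^Ty-z\|\le\nu^p+\nu\le2\epsilon,$$

and the remaining conditions follow from (4). •

**Remark 1** The proof uses (13) only at the iterates generated before termination. Suppose that (13) is dropped from A2, and fix any $\sigma>0$. Within the stated bound the algorithm then finds either an $(\epsilon,\bar\nu)$-KKT point or an infeasible point at which (13) has no solution. The latter is approximately stationary for $\|g\|$ on the orthant.

The next result uses a primal-dual form of the Polyak-Łojasiewicz inequality:

$$|f(x)-f_*|\le\kappa\big(\|\nabla f(x)-J^Ty-z\|^2+x^Tz+\|g(x)\|\big). \tag{18}$$

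It requires neither convexity nor isolated solutions.

**Theorem 2** *Let A1 and A2 hold, and let $p=1/2$. Suppose that (18) holds at the approximate central points, for some $f_*$ and some $\kappa\ge1$. Then, for every $k$,*

$$k\le C\kappa\sqrt n\,\big(1+\log(1/\nu_k)\big). \tag{19}$$

*In particular, for $0<\epsilon\le1$, an $(\epsilon,\epsilon^2)$-KKT point is reached in at most $C\kappa\sqrt n\log(2/\epsilon)$ steps.*

**Proof** Consider the potential

$$U=(V-f_*)/\mu=(W-f_*)/\mu+B(x).$$

In an inner iteration $\rho\ge\sqrt\nu/C$. By (15), $U$ then falls by at least $\sqrt n/C$.

At the start of an outer iteration, (4), (18) and Lemma 4 give $|f(x)-f_*|\le C\kappa\nu$. The other terms of $W$ are at most $C\nu$. Hence $|W-f_*|\le C\kappa\nu$ and $U\ge-C\kappa n$. By Lemma 3,

$$U^+-U=\frac{W^+-W+\mu^+(B(x^+)-B(x))}{\mu^+}+(W-f_*)\Big(\frac1{\mu^+}-\frac1\mu\Big)\le C\kappa nh .$$

By Theorem 1 with $\epsilon=1$, the first outer iteration occurs within $C\sqrt n$ steps. There $\mu=1/n$ and $V-f(x)\le C$, so $U\le C\kappa n$.

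Now let $k$ be any outer iteration. The earlier values of $h$ sum to at most $\log(1/\nu_k)$. So at most $C\sqrt n\log(1/\nu_k)$ outer iterations precede $k$. The bounds on $U$ show that at most $C\kappa\sqrt n(1+\log(1/\nu_k))$ inner iterations precede it. This proves (19) for outer iterations. By Theorem 1, every inner iteration is eventually followed by an outer one with the same $\nu$, so (19) holds for all $k$. •

We now return to the setting of [1], where the hypotheses concern limit points. Let $\Omega$ be the feasible set of (1). Call $\bar x\ge0$ *regular* if one of the following holds:

(a) $\bar x\in\Omega$, and for some $\beta\ge1$ we have $\mathrm{dist}(x,\Omega)\le\beta\|g(x)\|$ for all $x\ge0$ near $\bar x$;

(b) the gradients of the equality constraints and of the active bounds are linearly independent at $\bar x$.

Say that a KKT triple $(x_*,y_*,z_*)$ satisfies the *KKT error bound* if every nearby triple $(x,y,z)$ lies within a constant multiple of

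$$\|\nabla f(x)-J^Ty-z\|+\|g(x)\|+\|\min\{x,z\}\|$$

of a KKT triple $(\bar x,\bar y,\bar z)$ with $f(\bar x)=f(x_*)$.

Under the assumptions of [1], every limit point satisfies (b). The KKT error bound holds as well, because the map $(\nabla f-J^Ty-z,\ g,\ \min\{x,z\})$ is then smooth near the solution and has a non-singular Jacobian there. The bound also holds at every KKT triple of every quadratic program. This follows from the upper Lipschitz continuity of polyhedral multifunctions [22] and the finiteness of the set of KKT values [15].

**Theorem 3** *Let $f$ and $g$ have locally Lipschitz first derivatives. Suppose that $\{x_k\}$ is bounded and that its limit points are regular.*

*(i) We have $\nu_k\to0$. The approximate central points form a bounded sequence, and each of their limit points is a KKT triple of (1).*

*(ii) If $p=1/2$ and these triples satisfy the KKT error bound, then the entire sequence $\{x_k\}$ converges R-linearly to a KKT point.*

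**Proof** In this proof, constants may depend on the problem and the run. By (8), all trial points lie in a bounded set, so A1 holds.

Let $\bar x$ be a limit point of type (a). For $x\ge0$ near $\bar x$, let $\hat x$ be a nearest feasible point. Then $J(\hat x-x)=-g(x)+O(\|g(x)\|^2)$. So $u=x+(\hat x-x)/\beta$ satisfies (13) with $\sigma=1/(2\beta)$.

A feasible point of type (b) is of type (a) [21]. If $\bar x$ is of type (b) and infeasible, choose $d$ with $\nabla g(\bar x)d=-g(\bar x)$ and $d^i=0$ whenever $\bar x^i=0$. For a small fixed $a>0$, the point $u=x+ad$ satisfies (13) with $\sigma=a/2$, for all $x\ge0$ near $\bar x$.

By compactness, (13) holds with a common $\sigma$ at all but finitely many iterates. It was used only to prove (17), where finitely many exceptions can be absorbed in the constant. Lemma 4 and Theorem 1 therefore apply. At the approximate central points $y$ is bounded and $r\to0$, so $z$ is bounded. Together with (4), this proves (i).

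For (ii), observe that $V$ converges, by Lemma 4. At the approximate central points $x^i\ge\mu/(2z^i)$, and $x$ and $z$ are bounded. Hence $\mu B(x)\to0$ and $V-f(x)\to0$ along these points. All their limit points thus have the same objective value $f_*$.

Since $\|\min\{x,z\}\|^2\le x^Tz$, every sufficiently late approximate central point is within $O(\sqrt\nu)$ of a KKT triple $(\bar x,\bar y,\bar z)$ with $f(\bar x)=f_*$. Expanding the Lagrangian at $\bar x$ gives

$$f(x)-f_*=\bar y^Tg(x)+\bar z^Tx+O(\|x-\bar x\|^2).$$

Furthermore,

$$0\le\bar z^Tx\le z^Tx-(z-\bar z)^T(x-\bar x)=O(\nu).$$

So $|f(x)-f_*|=O(\nu)$. As $x^Tz\ge\nu/2$, inequality (18) holds at all approximate central points for some finite $\kappa$. By (19), $\nu_k$ decreases at least geometrically. Finally, $\|x_{k+1}-x_k\|\le\sqrt{\nu_k}$ by (8). •

## 6 A Lower Bound

Consider problem (1) with $q=0$. A *short-step method* is a deterministic rule that starts at $x_0=e/\sqrt n$ and generates points with

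$$\|X_k^{-1}(x_{k+1}-x_k)\|\le1/2 .$$

In choosing $x_{k+1}$ it may use any information determined by $f$ on arbitrarily small neighbourhoods of $x_0,\dots,x_k$. By (8), Algorithm 1 with $H=\tau I$ is such a method, even when rejected trial points are counted as iterates.

**Theorem 4** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\epsilon\le1$, $\epsilon^2\le\nu\le\epsilon$ and $n\ge C_0/(\epsilon^2\nu)$. For every short-step method there is a function $f\ge0$ on the orthant such that:*

*(i) $\nabla f$ is $C_0$-Lipschitz, $f(x_0)\le C_0$ and $\|\nabla f(x_0)\|\le C_0$;*

*(ii) no $x_k$ with $k<c_0\sqrt n/(\epsilon\sqrt\nu)$ is part of an $(\epsilon,\nu)$-KKT point;*

*(iii) if $\nu=\epsilon^2$, then (18) holds for all $x,z\ge0$, with $f_*=0$ and $\kappa=C_0/\epsilon^2$.*

The function is a chain of about $\epsilon^{-2}$ links. The direction of each link stays hidden until a block of about $n\epsilon^2/\nu$ small variables has been raised.

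**Proof** In this proof $C$ denotes absolute constants.

*Construction.* Let $A$ be an absolute constant, fixed below, and set

$$T=\lceil\epsilon^{-2}\rceil,\qquad P=A\sqrt\nu/\epsilon\ge A,\qquad m=\lfloor n/3\rfloor,\qquad R=\big\lfloor m/\lceil576P^2\rceil\big\rfloor .$$

For $C_0$ large, $R$ is positive and of exact order $n\epsilon^2/\nu$, and $m\ge T\sqrt R/2+T+1$.

We take $f(x)=\epsilon^2F(\xi)$, where $\xi=x/\epsilon=(\xi',\xi'',v)$ and $\xi',\xi''\in\Re^m$. Select $\lceil576P^2\rceil$ disjoint blocks of $R$ components of $v$. The *load* of a block $I$ is

$$\ell_I(v)=\frac1R\sum_{i\in I}\phi(\sqrt R\,v^i),\qquad\phi(a)=1-(1-a)_+^2 .$$

Its gradient is non-negative and 2-Lipschitz, and $\|\nabla\ell_I\|^2=4(1-\ell_I)$.

The function $F$ depends on orthonormal vectors $u_1,\dots,u_T\in\Re^m$ and on blocks $I_1,\dots,I_T$, which may repeat. Put $\zeta_j=u_j^T(\xi'-\xi'')$ and $\ell_j=\ell_{I_j}$. Fix a smooth non-decreasing function $S$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, and let $\theta=1-S$. Define

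$$\gamma(a)=(-1-a)_++\min\{1,(a-1)_+,(5-a)_+\},\qquad\psi(a)=\int_a^\infty\gamma,$$

$$\pi_j=\theta\Big(\sum_{i<j}(4-\zeta_i)_+^2\Big)\,\theta(|\zeta_j|-2),$$

$$E_j=\pi_j\,\theta(\|v\|/P-2)\,\big[\ell_j+S(4\ell_j-2)(\zeta_j+3)\big],$$

$$F=\tfrac12(\|v\|-P)_+^2+A\sum_{j=1}^T\psi(\zeta_j)-4\sum_{j=1}^TE_j .$$

*Smoothness.* The sum inside $\pi_j$ has a 2-Lipschitz gradient, whose norm is at most 2 wherever that sum is at most 1. Also, $\pi_j>0$ forces $|\zeta_j|<3$. Hence $0\le E_j\le7$, and $\nabla E_j$ is bounded and Lipschitz with absolute constants, for every $P\ge1$.

If $\pi_j>0$, then $\zeta_i>3$ for all $i<j$. So at most one $\pi_j$ is positive at any point. Where $\pi_j=0$, its gradient and that of $E_j$ vanish. Thus $\sum_jE_j$ has a $C$-Lipschitz gradient, and its gradient with respect to $(\zeta,v)$ is bounded by an absolute constant $C_E$ independent of $A$. We fix $A=\max\{28,4C_E+4\}$.

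Since $\psi(a)\ge3/2$ for $a\le3$, we have $F\ge0$. At the starting point $\zeta=0$ and $\|v\|\le1/\epsilon$, and $\psi=3$ on $[-1,1]$. This proves (i).

*Absence of KKT points.* For $z\ge0$ put $D=\|\nabla F-z\|$. The negative part of $\nabla F$ has norm at most $D$. The gradients with respect to $\xi'$ and $\xi''$ are opposite, so their negative parts together have norm $\|\nabla_\zeta F\|$. Consequently

$$\|\nabla_\zeta F\|\le D,\qquad v^T\nabla_vF\le D\|v\|+\xi^Tz. \tag{20}$$

In the scaled variables, an $(\epsilon,\nu)$-KKT point has $D\le2$ and $\xi^Tz\le2P^2/A^2$. We show that this is impossible if $\min_j\zeta_j\le4$.

1. If $\|v\|>2P$, then (20) gives $\xi^Tz\ge(P-4C_E-2)\|v\|\ge4P^2/A$, a contradiction.

2. If some $\zeta_j$ lies in $(-\infty,-2]\cup[2,4]$, then $\gamma(\zeta_j)\ge1$. Hence $D\ge A-4C_E\ge4$.

3. Otherwise, let $j$ be the first index with $\zeta_j\le4$. Then $|\zeta_j|<2$, and the two factors in front of the bracket in $E_j$ equal 1 and have zero gradient. If $\ell_j\ge3/4$, then $\partial F/\partial\zeta_j\le-4$, so $D\ge4$. If $\ell_j<3/4$, then $\|\nabla\ell_j\|>1$. On the support of $\nabla\ell_j$ we have $v^i<1/\sqrt R$ and $\partial F/\partial v^i\le v^i-4\,\partial\ell_j/\partial v^i$. Hence $D\ge4\|\nabla\ell_j\|-1>3$.

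*Proof of (iii).* Here $P=A$. Put $Q=D^2+\xi^Tz$. Suppose first that all $\zeta_j>4$. Then the $E_j$ vanish nearby and $\psi(\zeta_j)=\gamma(\zeta_j)^2/2$. From (20),

$$\sum_j\gamma(\zeta_j)^2+(\|v\|-P)_+^2\le CQ,$$

so $F\le CQ$.

In the remaining case, the three cases above show that $Q>2$. The last display still holds, since (20) can be used with $D+4C_E$ in place of $D$ to absorb the $E_j$. As $\psi\le3+\gamma^2/2$ everywhere, $F\le3AT+CQ\le CTQ$. Multiplying by $\epsilon^2$ gives (iii).

*Choice of blocks and directions.* We fix $I_1,u_1,I_2,u_2,\dots$ in this order while the method runs. Suppose that the first $j-1$ pairs have been fixed.

Wait for a new iterate with $\|v\|\le3P$. At that iterate some block has norm at most $1/8$. Since $\phi(a)\le2a$, its load is at most $1/4$. Let this block be $I_j$.

Next wait for an iterate with $\ell_j\ge1/2$. Choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to the vectors $\xi'-\xi''$ of all iterates so far, including the present one.

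Once all iterates with $k<T\sqrt R/2$ have been generated, fix the remaining blocks arbitrarily and the remaining directions by the same orthogonality rule. The bound on $m$ makes these choices possible.

We check that the information given to the method is consistent with the final $f$. At an iterate for which $u_j$ is not yet fixed, $\zeta_i=0$ for all $i\ge j$. Near this iterate, $\psi(\zeta_i)$ is constant for $i\ge j$, and $E_i=0$ for $i>j$. The terms $E_i$ with $i<j$ involve only data already fixed. The term $E_j$ vanishes nearby if $\|v\|>3P$, and it is independent of $\zeta_j$ nearby if $\ell_j<1/2$. So the germ of $f$ at each iterate depends only on the choices made up to that time.

It remains to bound the speed of the method. A short step changes the vector $(\log v^i)_i$ by at most 1 in norm. Since $0\le a\phi'(a)\le1/2$ for $a\ge0$, it changes a load by at most $1/(2\sqrt R)$. At least $\sqrt R/2$ steps therefore separate the choice of $I_j$ from that of $u_j$.

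Hence $\zeta_T=0$ at every iterate with $k<T\sqrt R/2$, and none of these is part of an $(\epsilon,\nu)$-KKT point. Since $T\sqrt R$ is of exact order $\sqrt n/(\epsilon\sqrt\nu)$, this proves (ii). •

**Remark 2** These functions satisfy A1 with absolute constants, and A2 is void for them. In the stated range of $n$, the second term of (2) dominates the first. Theorem 1 is therefore optimal there up to a constant factor. For $\nu=\epsilon^2$, part (iii) gives a lower bound of order $\kappa\sqrt n$ on instances for which Theorem 2 gives $O(\kappa\sqrt n\log\kappa)$.

## 7 Summary and Conclusions

A single merit function, formed from the penalty-barrier function and the squared KKT residual, makes the global convergence theorem of [1] quantitative for a short-step variant of its algorithm. Under A1 and A2 the cost is $O(\epsilon^{-2}+\sqrt n\,\epsilon^{-3/2})$ Newton steps. If (18) also holds, the choice $p=1/2$ gives $O(\kappa\sqrt n\log(1/\epsilon))$. In large dimension, no deterministic short-step method improves the first bound, or the second by more than its logarithmic factor.

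The limits are shown to be KKT points, which need not be local minima. The lower bound does not cover long-step or randomized methods, or dimensions below the order of $1/(\epsilon^2\nu)$. The constants in the algorithm were chosen to keep the proofs simple, and no numerical experiments were performed.

## References

[1] I. Akrotirianakis and B. Rustem. A globally convergent interior point algorithm for non-linear programming problems. Journal version: *JOTA*, 125, 2005.

[2] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online, 2025, revised 2026.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

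[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM Journal on Optimization*, 21, 2011.

[6] P. Dvurechensky and M. Staudigl. Hessian barrier algorithms for non-convex conic optimization. arXiv:2111.00100.

[7] A. S. El-Bakry, R. A. Tapia, T. Tsuchiya, and Y. Zhang. On the formulation and theory of the Newton interior-point method for nonlinear programming. *JOTA*, 89, 1996.

[8] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

[9] A. Forsgren and P. E. Gill. Primal-dual interior methods for nonconvex nonlinear programming. *SIAM Journal on Optimization*, 8, 1998.

[10] G. Haeser, O. Hinder, and Y. Ye. On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods. *Mathematical Programming*, 186, 2021.

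[11] G. Haeser, H. Liu, and Y. Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Mathematical Programming*, 178, 2019.

[12] C. He, H. Huang, and Z. Lu. A Newton-CG based barrier-augmented Lagrangian method for general nonconvex conic optimization. arXiv:2301.04204.

[13] O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints. arXiv:1807.00404.

[14] Q. Lin, R. Ma, and Y. Xu. Inexact proximal-point penalty methods for constrained non-convex optimization. arXiv:1908.11518.

[15] Z.-Q. Luo and P. Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM Journal on Optimization*, 2, 1992.

[16] R. D. C. Monteiro and I. Adler. Interior path following primal-dual algorithms, Parts I and II. *Mathematical Programming*, 44, 1989.

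[17] Yu. E. Nesterov and M. J. Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Foundations of Computational Mathematics*, 2, 2002.

[18] M. O'Neill and S. J. Wright. A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees. *IMA Journal of Numerical Analysis*, 41, 2021.

[19] Y. Pei, Y. Lin, S. Fu, Z. Li, and D. Zhu. A second-order descent interior-point algorithm for optimization with general inequality constraints. arXiv:2612.44691.

[20] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 40, 1988.

[21] S. M. Robinson. Stability theory for systems of inequalities, Part II. *SIAM Journal on Numerical Analysis*, 13, 1976.

[22] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14, 1981.

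[23] C. Roos. A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. *SIAM Journal on Optimization*, 16, 2006.

[24] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Mathematical Programming*, 106, 2006.
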